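# Computation-Risk Tradeoffs for Regression under Diagonal Dominance Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-thresholded regression replaces the sample covariance by a sparse, symmetric diagonally dominant (SDD) matrix, so that a near-linear time solver applies. Such solvers are indifferent to the condition number, but the risk analysis needs a sparse, well-conditioned covariance. We ask whether diagonal dominance is by itself a sufficient statistical assumption, and show that it is. Given $n\gtrsim\log p$ observations with any positive definite SDD covariance, a polynomial-time algorithm builds an SDD system with $kp$ nonzero entries. Using it in place of the true covariance adds $O\big(1/k+\sqrt{\log(np)/n}\big)$ to the average predictive risk, with no dependence on eigenvalues or sparsity. Both terms are optimal. Hard thresholding can incur a constant loss on this class even when $n$ is much larger than $p$.

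## 1. Introduction

One way to make a statistical procedure fast is to steer it toward a numerical problem for which unusually good algorithms exist. Shender & Lafferty (2013) do this for ridge regression. With $\mathbb S$ the sample covariance and $\boldsymbol b$ the vector of marginal correlations, they solve

$$(\mathbb S_t+\lambda I)\beta=\boldsymbol b, \tag{1}$$

where $\mathbb S_t$ keeps the entries of $\mathbb S$ that exceed $t$ in absolute value. If the matrix in (1) is SDD, the cost is nearly proportional to its number of nonzero entries.

Their analysis makes assumptions of two kinds. Diagonal dominance is assumed for the solver. For the risk bound, the population covariance $\Sigma$ has rows in an $\ell_q$ ball with $q<1$ and eigenvalues bounded below, which bounds its condition number. But conjugate gradients already solves well-conditioned sparse systems in near-linear time. What an SDD solver adds is the ill-conditioned case, and there the risk bound is silent. That case includes nearly duplicated pairs of covariates, differenced noise, and net flows at the nodes of a network.

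This suggests dropping the statistical assumptions and keeping the computational one. *If all we know is that $\Sigma$ is diagonally dominant, can a good sparse SDD system be learned from far fewer than $p$ observations?* The difficulty is that predictive risk measures error relative to $\Sigma$. Entries far below the sampling noise may control a constant fraction of the directions that matter.

We answer the question affirmatively, with the optimal dependence on both sample size and sparsity. Section 2 reviews earlier work and Section 3 summarizes the results. Section 4 gives the estimator and the precise statements. Section 5 analyzes an example on which (1) fails, and Section 6 contains the remaining proofs.

## 2. Related Work

Thresholding is well understood for absolute error (Bickel & Levina, 2008; Cai & Zhou, 2012). For rows in an $\ell_1$ ball, the squared Frobenius error per row has minimax order $\sqrt{\log p/n}$ (Rigollet & Tsybakov, 2012). Ke et al. (2020) project onto the SDD cone in the ordinary Frobenius norm. Converting absolute error to relative error costs powers of the condition number.

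Guarantees without a condition number are known when the structure is placed on $\Sigma^{-1}$. Kelner et al. (2020) learn sparse attractive and walk-summable graphical models. Soloff et al. (2020) obtain the rate $\sqrt{\log p/n}$ in symmetrized Stein loss when $\Sigma^{-1}$ is an M-matrix. In that parametrization the Gaussian log-likelihood is concave.

With linear structure on $\Sigma$ it is not concave, and the guarantees of Zwiernik et al. (2017) need $n\gtrsim p$. Jambulapati et al. (2018) recover a Laplacian from a spectral approximation to it, but $\mathbb S$ is such an approximation only when $n\gtrsim p$. To our knowledge, order $p$ was the best sample size available uniformly over SDD covariances. We reduce it to order $\log p$.

Our construction borrows several ideas.

- Merging strongly correlated variables underlies aggregation multigrid (Vaněk et al., 1996) and treelets (Lee et al., 2008). We analyze it with path arguments from support theory (Boman & Hendrickson, 2003).
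- Refitting a structured covariance in the metric of the current estimate is Anderson's (1973) scoring method. That sign constraints can replace a penalty was shown by Meinshausen (2013) and Slawski & Hein (2013).
- Geometrically decreasing ridge terms appear in Li et al. (2013) and Kapralov et al. (2014). Kamath et al. (2019) precondition a covariance recursively.
- Our control variate follows Johnson & Zhang (2013).

These recursive schemes maintain spectral bounds, and a spectral approximation cannot be learned here when $n\ll p$. We show that an average-case invariant can replace them, and we construct a starting point that removes the condition number.

## 3. Setup and Overview of Results

Call the $p^2$ vectors $e_i$ and $e_i\pm e_j$ ($i<j$) *atoms*. The identity

$$x^T\Sigma x=\sum_{i<j}|\Sigma_{ij}|\big(x_i+\operatorname{sgn}(\Sigma_{ij})x_j\big)^2+\sum_i\Big(\Sigma_{ii}-\sum_{j\ne i}|\Sigma_{ij}|\Big)x_i^2 \tag{2}$$

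shows that the cone $\mathcal C$ of SDD matrices with nonnegative diagonal is generated by the matrices $aa^T$, with $a$ an atom.

For $P\succeq0$, write $\|x\|_P^2=x^TPx$ for vectors and $|M|_P=\|P^{1/2}MP^{1/2}\|_F$ for matrices. For positive semidefinite $P,Q$, invertible where needed, we use three elementary facts:

$$P\preceq cQ\ \Rightarrow\ |M|_P\le c|M|_Q,\qquad |P|_Q=|Q|_P,\qquad |P-Q|_{P^{-1}}=|P^{-1}-Q^{-1}|_Q. \tag{3}$$

The loss of a system matrix $B$ is

$$\mathcal L(B,\Sigma)=\frac1p\,|B^{-1}-\Sigma^{-1}|_\Sigma^2=\frac1p\,\big\|\Sigma^{1/2}B^{-1}\Sigma^{1/2}-I\big\|_F^2,$$

taken to be infinite if $B$ is singular.

This is the loss that regression dictates. Let $Y=\mathbb X\beta^*+\varepsilon$, where $\mathbb X$ has $N$ independent $\mathcal N(0,\Sigma)$ rows and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Put $\boldsymbol b=\mathbb X^TY/N$. We average the excess risk over all directions of the signal:

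$$R(\widehat\beta)=\mathbb E\|\widehat\beta-\beta^*\|_\Sigma^2,\qquad \beta^*\sim\mathcal N(0,r^2\Sigma^{-1}/p).$$

The matrix $B$ is built from $n$ further rows, which need no responses, and is held fixed in this expectation. The analogue of (1) is

$$\widehat\beta_B=\frac{r^2}{r^2+v}\,B^{-1}\boldsymbol b,\qquad v=\frac{p\sigma^2+(p+1)r^2}{N}. \tag{4}$$

**Theorem 1.** *Let $\Sigma$ be any positive definite SDD matrix, let $n\ge C\log p$, and let $k\ge5$ be an integer. In polynomial time one can compute an SDD matrix $\widehat\Sigma$ with at most $kp$ nonzero entries such that, with probability at least $1-1/(np)$,*

$$R(\widehat\beta_{\widehat\Sigma})\le R(\widehat\beta_\Sigma)+\frac{Cr^4}{r^2+v}\left(\frac1k+\sqrt{\frac{\log(np)}{n}}\right).$$

*Here $C$ is an absolute constant. Given $\widehat\Sigma$ and $\boldsymbol b$, the system can be solved to relative accuracy $\eta$ in time $\widetilde O(kp\log p\log(1/\eta))$.*

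The time bound is that of Koutis et al. (2011), with accuracy measured in $\|\cdot\|_{\widehat\Sigma}$. As in Shender & Lafferty (2013), the system matrix is built once and reused. The risk bound follows from Theorem 6 and Lemma 8 below. Theorem 7 shows that no other choice of $B$ improves either term.

## 4. Main Results

We take $p\ge2$ and assume the following about the $n$ rows used to build $\widehat\Sigma$.

1. They are independent and identically distributed, with mean zero and positive definite covariance $\Sigma\in\mathcal C$.
2. They are sub-Gaussian: $\|u^TX_i\|_{\psi_2}\le\alpha\|u\|_\Sigma$ for all $u$.

Constants $c,C,C_0$ depend only on $\alpha$. Set

$$\epsilon=C_0\sqrt{\frac{\log(np)}n},\qquad L=\Big\lfloor\frac1{10\epsilon}\Big\rfloor,\qquad J=2\lceil13\log_2(1/\epsilon)\rceil .$$

The condition $n\ge C\log p$ lets us take $\epsilon$ below any fixed constant. Split the rows into two batches of size $\lfloor n/4\rfloor$ and $2J$ batches of size $\lfloor n/(4J)\rfloor$. Denote the sample covariances of the large batches by $\mathbb S^{\rm a},\mathbb S^{\rm b}$, and those of the small batches by $\mathbb S^{1,j},\mathbb S^{2,j}$ for $0\le j<J$.

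Sparsity will come from the following theorem.

**Theorem 2.** *(Batson et al., 2012) Let $B=\sum_iv_iv_i^T$ be a positive definite $p\times p$ matrix and let $d\ge2$ be an integer. In polynomial time one can find weights $w_i\ge0$, at most $dp$ of them nonzero, with*

$$B\preceq\sum_iw_iv_iv_i^T\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2B.$$

**Step 1: threshold sums of covariates.** A *group* is a vector $u\in\{0,\pm1\}^p$ with a distinguished coordinate $i$ in its support, called its root. Let $s_u$ be the size of its support, and put

$$f_u=u_ie_i,\qquad d_u=u^T\Sigma u,\qquad \widehat d_u=u^T\mathbb S^{\rm a}u.$$

Initially $e_1,\dots,e_p$ are active. For $\ell=1,\dots,p$, let $D_\ell$ be the largest $\widehat d_u$ among the active groups, and perform the first applicable action.

- **(a)** If an active $u$ has $s_u>L$, remove it. Record $u_\ell=u$ and $a_\ell=f_u$.
- **(b)** If distinct active groups $u,w$ satisfy
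$$|u^T\mathbb S^{\rm a}w|\ge\max\Big\{D_\ell/L^4,\ 3\epsilon\sqrt{s_us_w\widehat d_u\widehat d_w}\Big\},$$
let $\varsigma=-\operatorname{sgn}(u^T\mathbb S^{\rm a}w)$. Replace the pair by $w+\varsigma u$, keeping the root of $w$. Record $u_\ell=u$ and $a_\ell=f_u-\varsigma f_w$.
- **(c)** Otherwise remove a group $u$ with $\widehat d_u=D_\ell$. Record $u_\ell=u$ and $a_\ell=f_u$.

Each $a_\ell$ is an atom up to sign, so $B_0=5L\sum_\ell D_\ell a_\ell a_\ell^T$ belongs to $\mathcal C$.

**Lemma 3.** *Suppose that all $u,w\in\{0,\pm1\}^p$ with $s_u,s_w\le2L$ satisfy*

$$|u^T(\mathbb S^{\rm a}-\Sigma)w|\le\epsilon\sqrt{s_us_wd_ud_w}. \tag{5}$$

*Then $\Sigma\preceq B_0$. Moreover, $x^TB_0x\le\epsilon^{-12}x^T\Sigma x$ on a subspace of codimension at most $C\epsilon p$.*

Thus, outside a negligible set of directions, the condition number has been replaced by a power of $1/\epsilon$.

**Step 2: follow a ridge path.** For $K\succ0$ and symmetric $G$, define

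$$\Pi_K(G)=\arg\min_{A\in\mathcal C}\ |A-K^{-1}GK^{-1}|_K .$$

When $G=K\mathbb SK$, this is the projection of $\mathbb S$ onto $\mathcal C$ in the metric $K$.

**Lemma 4.** *Let $-K\preceq\Delta\preceq K$ and $0<\delta\le1$. Suppose every atom $a$ satisfies*

$$|a^T(G-K\Sigma K)a|\le\delta\|Ka\|_\Sigma^2+\sqrt\delta\,\|\Delta a\|_\Sigma^2. \tag{6}$$

*Then $|\Pi_K(G)-\Sigma|_K^2\le8\delta|K|_\Sigma^2+4\sqrt\delta\,|\Delta|_\Sigma^2$.*

The algorithm uses an approximation $\widetilde\Pi_K(G)\in\mathcal C$. It is the result of $\lceil Cp/\epsilon\rceil$ Frank–Wolfe steps on the squared objective, over the convex hull of $0$ and the matrices $3p\,aa^T/(a^TKa)$.

Successive estimates $A_j$ of $\Sigma$ update the metric by

$$B_{j+1}=\tfrac14B_j+\big(\tfrac34-\lambda_j\big)A_j+\lambda_jB_0,\qquad\lambda_j=2^{-j-2}. \tag{7}$$

If every $A_j$ equalled $\Sigma$, the iterates would be $\Sigma_j=\Sigma+2^{-j}(B_0-\Sigma)$. The next lemma says that errors do not build up along this path.

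**Lemma 5.** *Let $\Sigma\preceq B_0$, and let $A_0,A_1,\dots$ be arbitrary positive semidefinite matrices. Put $E_j=|B_j-\Sigma_j|_{B_j^{-1}}$ and $\nu_j=|A_j-\Sigma|_{B_j^{-1}}$. Then for every $m$,*

$$\sum_{j\le m}E_j^2\le512\sum_{j<m}\nu_j^2 .$$

We run (7) twice from $B_0$, for $J$ rounds each. The first pass, marked by a circle, uses

$$K_j^\circ=(B_j^\circ)^{-1},\qquad A_j^\circ=\widetilde\Pi_{K_j^\circ}\big(K_j^\circ\mathbb S^{1,j}K_j^\circ\big).$$

Its batches are small, so it loses a logarithmic factor. The second pass recovers that factor by using the large batch $\mathbb S^{\rm b}$ in every round, but only in directions fixed by the first pass:

$$K_j=\tfrac12\big(B_j^{-1}+K_j^\circ\big),\qquad A_j=\widetilde\Pi_{K_j}\Big(K_j\mathbb S^{2,j}K_j+K_j^\circ\big(\mathbb S^{\rm b}-\mathbb S^{2,j}\big)K_j^\circ\Big). \tag{8}$$

**Step 3: select and sparsify.** Choose the $j<J$ that minimizes $|A_j-B_j|_{B_j^{-1}}$. Apply Theorem 2 to the decomposition (2) of this $B_j$, with $d=\lfloor(k-1)/2\rfloor$. Call the result $\widehat\Sigma$. If $B_0$ is singular, output $I$ instead.

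**Theorem 6.** *Under Assumptions 1 and 2, let $n\ge C\log p$ and $k\ge5$. Then $\widehat\Sigma$ is SDD, has at most $kp$ nonzero entries, and with probability at least $1-1/(np)$ satisfies*

$$\mathcal L(\widehat\Sigma,\Sigma)\le C\left(\frac1k+\sqrt{\frac{\log(np)}n}\right).$$

*It is computed with $O\big(np^2+p^3\epsilon^{-1}\log(1/\epsilon)\big)$ arithmetic operations and one application of Theorem 2.*

**Theorem 7.** *Fix $\gamma\in(0,1)$. Let $p$ be sufficiently large, $1\le k\le p^{1-\gamma}$, and $\log p\le n\le p^{2-2\gamma}$. Let $B$ be any estimator, based on $n$ Gaussian rows, with at most $kp$ nonzero entries. Then for some $\Sigma\in\mathcal C$ with spectrum in $[\frac12,\frac32]$, with probability at least $\frac12$,*

$$\mathcal L(B,\Sigma)\ge c_\gamma\left(\frac1k+\sqrt{\frac{\log p}n}\right).$$

Remarks:

1. The lower bound uses only well-conditioned matrices. Allowing an arbitrary condition number therefore changes the minimax rate by at most a constant factor.

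2. The average over directions cannot be replaced by a maximum when $n\le cp$. Take $\Sigma_{11}=p-1$, and for $i>1$ take $\Sigma_{ii}=1$ and $\Sigma_{1i}=\pm\frac12$, with zeros elsewhere. Rescaling the first covariate gives $I+\frac12(e_1w^T+we_1^T)$, where $w$ is a normalized sign vector. There are $e^{cp}$ such matrices at constant spectral distance from one another. Each has divergence $\frac12\log\frac43$ per row from $\mathcal N(0,I)$. By Fano's inequality, no estimator makes $\|\Sigma^{1/2}B^{-1}\Sigma^{1/2}-I\|$ uniformly small.

The last lemma translates the loss into risk. It also covers the use of $B$ as a penalty matrix.

**Lemma 8.** *In the regression model of Section 3, every invertible $B$ satisfies*

$$R(\widehat\beta_B)=\frac{r^2v}{r^2+v}+\frac{r^4}{r^2+v}\,\mathcal L(B,\Sigma).$$

*For $B\succ0$, let $\widetilde\beta_B=(\mathbb X^T\mathbb X/N+\lambda B)^{-1}\boldsymbol b$ with $\lambda=\sigma^2p/(Nr^2)$. If $r,\sigma>0$ are fixed and $p\asymp N$, then*

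$$R(\widetilde\beta_B)\le R(\widetilde\beta_\Sigma)+O\big(\mathcal L(B,\Sigma)\big).$$

Here $\widetilde\beta_\Sigma$ is the Bayes estimator for known $\Sigma$. Taking $k\to\infty$, we see that $o(N)$ additional rows suffice to match it asymptotically over all SDD covariances, including when $p>N$. Dicker (2011) obtains a comparable conclusion assuming a norm-consistent covariance estimate, which Remark 2 rules out for so few rows.

## 5. An Example Where Thresholding Fails

In place of simulations we analyze one example. It has unit variances, so thresholding correlations instead of covariances is not a remedy for it.

**Proposition 9.** *Let $p\ge C$ be divisible by four and let $n\ge Cp$. There is a positive definite SDD matrix $\Sigma$, with unit diagonal and four nonzero entries per row, for which the following holds with probability at least $\frac12$ under Gaussian sampling. For every $\lambda$, and every $t$ that leaves at most $p^2/2$ nonzero entries,*

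$$\mathcal L(\mathbb S_t+\lambda I,\Sigma)\ge c.$$

*Proof.* Write $p=4m$. Let $g\sim\mathcal N(0,I_{2m})$ and $z\sim\mathcal N(0,\Gamma)$ be independent. Here $\Gamma$ has unit diagonal, correlation $0.9$ within each of $m$ disjoint *linked* pairs, and zeros elsewhere. Take the covariates

$$x_{i,\pm}=\sqrt{1-\delta}\,g_i\pm\sqrt\delta\,z_i .$$

The absolute off-diagonal row sums are $1-0.2\delta$, so $\Sigma$ is SDD. Write $\mathbb S^g,\mathbb S^z$ for the sample covariances of $g,z$.

As $\delta\to0$, all four entries of the $2\times2$ block $(i,j)$ of $\mathbb S$ tend to $\mathbb S^g_{ij}$. For $i\le j$ these limits almost surely have distinct absolute values. So for small $\delta$, with probability $0.99$, every threshold keeps or deletes whole blocks, apart from at most one block and its transpose.

Let $t_0=0.05/\sqrt n$. By the central limit theorem, each entry is at most $t_0$ in absolute value with probability at most $0.05$. An entire off-diagonal block is that small with probability at least $0.03$. Each of the following events therefore has probability at least $0.9$.

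- Fewer than half the entries are at most $t_0$ in absolute value, which forces $t>t_0$.
- At least $m/50$ of the $m$ independent linked blocks lie entirely below $t_0$.
- $\|\mathbb S^z-\Gamma\|_F^2\le C'p^2/n$, for an absolute constant $C'$.

Let $U$ have columns $(e_{i,+}-e_{i,-})/(2\sqrt\delta)$, so that $U^T\Sigma U=\Gamma$. For a zero-one mask $M$, and up to a matrix of rank at most two,

$$U^T(\mathbb S_t+\lambda I)U=H+M\circ(\mathbb S^z-\Gamma),\qquad H=M\circ\Gamma+\frac\lambda{2\delta}I.$$

The matrix $H$ is block diagonal, and its block on a deleted link is diagonal. That block has equal quadratic forms at $(1,1)$ and $(1,-1)$, whereas those of $\Gamma$ differ by a factor of $19$. Hence $\Gamma^{-1/2}H\Gamma^{-1/2}$ has at least $m/50$ eigenvalues outside $[\frac13,3]$.

When $n/p$ is large, the Hoffman–Wielandt inequality and interlacing leave at least $m/100$ of them outside $[\frac12,2]$ after the two perturbations. By Courant–Fischer, $\Sigma^{-1/2}(\mathbb S_t+\lambda I)\Sigma^{-1/2}$ has at least as many. Each contributes at least $1/(4p)$ to the loss. □

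On the same example, Theorem 6 makes the loss as small as desired with $O(p)$ entries and $O(\log p)$ rows.

## 6. Proofs of Technical Results

**Proof of Lemma 3.** Every group has $s_u\le2L$, so (5) gives $\frac45d_u\le\widehat d_u\le\frac65d_u$. It also gives the following two consequences. A pair merged at step $\ell$ satisfies

$$\varsigma\,u^T\Sigma w\le-D_\ell/(2L^4). \tag{9}$$

When action (c) is taken, all distinct active groups satisfy

$$|u^T\Sigma w|\le D_\ell/L^4+5\epsilon\sqrt{s_us_wd_ud_w}. \tag{10}$$

*The bound $\Sigma\preceq B_0$.* Every action preserves the identity $I=\sum_{\rm active}uf_u^T+\sum_{\rm recorded}u_\ell a_\ell^T$. So $(u_\ell)$ and $(a_\ell)$ are dual bases. With $c_\ell=a_\ell^Tx$,

$$x=\sum_\ell c_\ell u_\ell,\qquad x^TB_0x=5L\sum_\ell D_\ell c_\ell^2 .$$

The supports of the $u_\ell$ containing a given coordinate increase strictly, so there are at most $2L$ of them. An atom therefore meets at most $4L$ supports. Applying Cauchy–Schwarz to each term of (2) gives

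$$x^T\Sigma x\le4L\sum_\ell c_\ell^2d_{u_\ell}\le x^TB_0x.$$

*Merges.* The sample variance of a merged group is at most the sum of those of its two parts. Hence $D_\ell\le2LD_{\ell'}$ whenever $\ell'\le\ell$.

Suppose step $\ell$ creates $z=w+\varsigma u$. By (9), some $i$ in the support of $u$ and $i'$ in the support of $w$ have $z_iz_{i'}\Sigma_{ii'}\le-D_\ell/(2L^6)$. Choose one such pair and call it a witness edge. Its term in (2) is $|\Sigma_{ii'}|(z_ix_i-z_{i'}x_{i'})^2$, and later merges preserve the relative signs within a group.

The witness edges form a spanning tree on each group. Up to sign, $c_\ell$ is the sum of the differences $z_ix_i-z_{i'}x_{i'}$ along the path between the roots of $u$ and $w$. This path has fewer than $2L$ edges, each of weight at least $D_\ell/(4L^7)$. Each edge is used by fewer than $2L$ merges. By Cauchy–Schwarz,

$$\sum_{\ell\text{ of type (b)}}D_\ell c_\ell^2\le16L^9\,x^T\Sigma x. \tag{11}$$

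*Removals.* Let the columns of $U$ be the groups removed by action (c). Their supports are disjoint, so $U^T$ maps atoms to multiples of atoms, and $U^T\Sigma U$ is SDD. Let $\rho$ be its correlation matrix. We claim that for distinct columns,

$$|\rho_{uw}|\le C\epsilon\sqrt{s_us_w}. \tag{12}$$

Say $u$ is removed first, at step $\ell$, and write $D=D_\ell=\widehat d_u$. If $d_w<D/L^2$, diagonal dominance gives $|\rho_{uw}|\le\sqrt{d_w/d_u}\le C\epsilon$.

Otherwise write $w=\sum_i\pm w_i$, where the $w_i$ are groups active at step $\ell$. There are at most $L$ of them, since $s_w\le L$. Put $\tau=\sum_id_{w_i}$. By (10) and Cauchy–Schwarz,

$$d_w\ge\tau-5\epsilon s_w\tau-D/L^2\ge\tau/2-d_w,$$

so $\tau\le4d_w$. Using (10) once more,

$$|u^T\Sigma w|\le D/L^3+5\epsilon\sqrt{s_ud_us_w\tau}\le C\epsilon\sqrt{s_us_wd_ud_w}.$$

This proves (12). Combining it with the arithmetic-geometric mean inequality and diagonal dominance,

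$$\|\rho-I\|_F^2\le C\epsilon\sum_{u\ne w}|u^T\Sigma w|\sqrt{\frac{s_u}{d_u}\frac{s_w}{d_w}}\le C\epsilon\sum_u\frac{s_u}{d_u}\sum_{w\ne u}|u^T\Sigma w|\le C\epsilon p .$$

Thus $\rho$ has at most $C\epsilon p$ eigenvalues below $\frac12$.

*The subspace.* Require $c_\ell=0$ at the steps of type (a), of which there are at most $p/L$. Require also that the vector $(c_\ell\sqrt{d_{u_\ell}})$, indexed by the steps of type (c), be orthogonal to the eigenvectors of $\rho$ with eigenvalue below $\frac12$. These are at most $C\epsilon p$ linear conditions.

For $x$ satisfying them, write $x=x'+x''$, collecting the terms of types (b) and (c) respectively. By (11) and $\Sigma\preceq B_0$, we have $\|x'\|_\Sigma^2\le80L^{10}\|x\|_\Sigma^2$. Therefore

$$\sum_{\ell\text{ of type (c)}}D_\ell c_\ell^2\le\tfrac{12}5\|x''\|_\Sigma^2\le CL^{10}\|x\|_\Sigma^2 .$$

Together with (11), this gives $x^TB_0x\le CL^{11}\|x\|_\Sigma^2\le\epsilon^{-12}\|x\|_\Sigma^2$. □

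**Proof of Lemma 4.** Put $A=\Pi_K(G)$, $M=A-\Sigma$ and $W=\delta K\Sigma K+\sqrt\delta\,\Delta\Sigma\Delta$. Both $A$ and $\Sigma$ are nonnegative combinations of the matrices $aa^T$. The projection inequality and (6) give

$$|M|_K^2\le\operatorname{tr}\big((G-K\Sigma K)M\big)\le\operatorname{tr}\big(W(A+\Sigma)\big)=2\operatorname{tr}(W\Sigma)+\operatorname{tr}(WM).$$

The first trace on the right equals $\delta|K|_\Sigma^2+\sqrt\delta\,|\Delta|_\Sigma^2$. Since $\|K^{-1/2}\Delta K^{-1/2}\|\le1$, we have $|W|_{K^{-1}}\le2\sqrt\delta\,|K|_\Sigma$. So

$$\operatorname{tr}(WM)\le2\sqrt\delta\,|K|_\Sigma|M|_K\le2\delta|K|_\Sigma^2+\tfrac12|M|_K^2 .$$

Rearranging proves the lemma. □

**Proof of Lemma 5.** We track the Stein divergence

$$\Phi(B,Q)=\operatorname{tr}(B^{-1}Q)-p-\log\det(B^{-1}Q)=\sum_i\psi(y_i),$$

where $\psi(y)=1/y-1+\log y$ and the $y_i$ are the eigenvalues of $Q^{-1/2}BQ^{-1/2}$. Let $\Phi_j=\Phi(B_j,\Sigma_j)$. Then $\Phi_0=0$ and $\Phi_j\ge0$.

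*The noiseless update.* Replacing $A_j$ by $\Sigma$ in (7) gives $\bar B=\Sigma_{j+1}+\frac14(B_j-\Sigma_j)$. Consequently

$$\Sigma_{j+1}^{-1/2}\bar B\Sigma_{j+1}^{-1/2}-I=H\big(\Sigma_j^{-1/2}B_j\Sigma_j^{-1/2}-I\big)H^T,\qquad H=\tfrac12\Sigma_{j+1}^{-1/2}\Sigma_j^{1/2}.$$

Here $HH^T\preceq\frac12I$, because $\Sigma_{j+1}=\frac12(\Sigma_j+\Sigma)$. Let $y_i$ be the eigenvalues for the pair $(B_j,\Sigma_j)$. By Ostrowski's theorem, the left side has eigenvalues $u_i=\vartheta_i(y_i-1)$ with $0<\vartheta_i\le\frac12$. In particular $u_i>-\frac12$, so $\Sigma_{j+1}\preceq2\bar B$.

The point $1+2u_i$ lies between $1$ and $y_i$, and $\psi$ increases away from $1$. Since $0<1+su_i\le s(1+u_i)$ for $s\in[1,2]$,

$$\psi(y_i)-\psi(1+u_i)\ge\int_1^2\frac{su_i^2}{(1+su_i)^2}\,ds\ge\frac12\Big(\frac{u_i}{1+u_i}\Big)^2 .$$

Summing over $i$, with $\bar E=|\bar B^{-1}-\Sigma_{j+1}^{-1}|_{\Sigma_{j+1}}$,

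$$\Phi(\bar B,\Sigma_{j+1})\le\Phi_j-\tfrac12\bar E^2. \tag{13}$$

*The noise.* Let $M=(\frac34-\lambda_j)(A_j-\Sigma)$ and $B(s)=\bar B+sM$ for $s\in[0,1]$, so that $B(1)=B_{j+1}$. By (7), $B(s)\succeq B_j/4$, and hence $|M|_{B(s)^{-1}}\le4\nu_j$. Using (3),

$$\begin{aligned}|B(s)-\Sigma_{j+1}|_{B(s)^{-1}}&\le\bar E+|B(s)^{-1}-\bar B^{-1}|_{\Sigma_{j+1}}\\&\le\bar E+2|B(s)^{-1}-\bar B^{-1}|_{\bar B}\\&=\bar E+2|sM|_{B(s)^{-1}}\le\bar E+8\nu_j .\end{aligned} \tag{14}$$

It follows that

$$\frac{d}{ds}\Phi(B(s),\Sigma_{j+1})=\operatorname{tr}\Big(B(s)^{-1}MB(s)^{-1}\big(B(s)-\Sigma_{j+1}\big)\Big)\le4\nu_j(\bar E+8\nu_j).$$

With (13), this yields $\Phi_{j+1}\le\Phi_j-\frac14\bar E^2+48\nu_j^2$. Taking $s=1$ in (14),

$$E_{j+1}^2\le2\bar E^2+128\nu_j^2\le8(\Phi_j-\Phi_{j+1})+512\nu_j^2 .$$

Summing over $j<m$, and using $E_0=0$, completes the proof. □

**Proof of Theorem 6.** *Concentration.* Let $\mathbb S$ come from a batch of $m$ rows, and let $u,w$ be independent of that batch. For $0<\eta\le1$, Bernstein's inequality gives

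$$\mathbb P\big(|u^T(\mathbb S-\Sigma)w|>\eta\|u\|_\Sigma\|w\|_\Sigma\big)\le2e^{-cm\eta^2}.$$

There are at most $(2p)^{2ss'}$ pairs of sign vectors with support sizes $s,s'$. For large $C_0$, a union bound gives (5) with probability at least $1-1/(2np)$. Condition on such an $\mathbb S^{\rm a}$. Then $B_0\succeq\Sigma$, and all iterates are positive definite.

Put $\Delta_j=K_j-K_j^\circ$. For each atom $a$ and each $j<J$, apply the inequality in the following three cases.

| Batch | $u$ | $w$ | $\eta$ |
|---|---|---|---|
| $\mathbb S^{1,j}$ | $K_j^\circ a$ | $K_j^\circ a$ | $\epsilon^{3/4}$ |
| $\mathbb S^{\rm b}$ | $K_j^\circ a$ | $K_j^\circ a$ | $\epsilon$ |
| $\mathbb S^{2,j}$ | $\Delta_ja$ | $(K_j+K_j^\circ)a$ | $\epsilon^{3/4}$ |

In each case the vectors are independent of the batch. For the second case, this is because the first pass never uses $\mathbb S^{\rm b}$. For small $\epsilon$ we have $m\eta^2\ge n\epsilon^2/8$ in all three. So all $3Jp^2$ bounds hold with probability at least $1-1/(2np)$. We work on this event.

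*Approximate projections.* Suppose $|\Pi_K(G)|_K\le3\sqrt p$. Then $\operatorname{tr}(K\Pi_K(G))\le3p$, so the exact projection lies in the hull used by $\widetilde\Pi_K$. That hull has diameter $O(p)$. After $m$ Frank–Wolfe steps the squared objective is within $Cp^2/m$ of its minimum (Jaggi, 2013). By the projection inequality,

$$|\widetilde\Pi_K(G)-\Pi_K(G)|_K^2\le\epsilon p. \tag{15}$$

*First pass.* We show by induction that $(E_j^\circ)^2\le\sqrt\epsilon\,p$. This holds for $j=0$. Given it for $j$, the relation $\Sigma\preceq\Sigma_j$ and (3) give

$$|K_j^\circ|_\Sigma\le|K_j^\circ|_{\Sigma_j}\le\sqrt p+E_j^\circ\le2\sqrt p .$$

Apply Lemma 4 with $\Delta=0$ and $\delta=\epsilon^{3/4}$. The exact projection has squared error at most $32\epsilon^{3/4}p$. Its norm is therefore at most $3\sqrt p$, so (15) applies and $(\nu_j^\circ)^2\le C\epsilon^{3/4}p$. Lemma 5 now gives $(E_{j+1}^\circ)^2\le CJ\epsilon^{3/4}p\le\sqrt\epsilon\,p$.

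*Second pass.* Let $G$ be the argument of $\widetilde\Pi_{K_j}$ in (8). For every atom,

$$a^T(G-K_j\Sigma K_j)a=(K_j^\circ a)^T(\mathbb S^{\rm b}-\Sigma)K_j^\circ a+(\Delta_ja)^T(\mathbb S^{2,j}-\Sigma)(K_j+K_j^\circ)a .$$

With $x=\|K_ja\|_\Sigma$ and $y=\|\Delta_ja\|_\Sigma$, its absolute value is at most

$$\epsilon(x+y)^2+\epsilon^{3/4}y(2x+y)\le3\epsilon x^2+4\sqrt\epsilon\,y^2 .$$

Thus (6) holds with $\delta=16\epsilon$. Also $\Delta_j=\frac12(B_j^{-1}-K_j^\circ)$ lies between $-K_j$ and $K_j$.

Assume inductively that $E_j^2\le\sqrt\epsilon\,p$. Then $|K_j|_\Sigma\le2\sqrt p$ and $|\Delta_j|_\Sigma\le\frac12(E_j+E_j^\circ)\le\epsilon^{1/4}\sqrt p$. Lemma 4 and (15) give $|A_j-\Sigma|_{K_j}^2\le C\epsilon p$. Since $B_j^{-1}\preceq2K_j$, we obtain $\nu_j^2\le C\epsilon p$. Lemma 5 closes the induction, and we conclude that

$$\max_{j<J}\nu_j^2\le C\epsilon p,\qquad\sum_{j\le J}E_j^2\le CJ\epsilon p. \tag{16}$$

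*Removing the ridge.* By (16), some $j\in[J/2,J)$ has $E_j^2\le C\epsilon p$. Let $Q=\Sigma_j-\Sigma$, so that $0\preceq Q\preceq\Sigma_j$ and $Q\preceq\epsilon^{13}B_0$. The eigenvalues of $\Sigma_j^{-1/2}Q\Sigma_j^{-1/2}$ lie in $[0,1]$. By Lemma 3, all but $C\epsilon p$ of them are at most $\epsilon$. Hence $|Q|_{\Sigma_j^{-1}}^2\le C\epsilon p$, and by (3),

$$|Q|_{B_j^{-1}}=|B_j^{-1}|_Q\le|B_j^{-1}-\Sigma_j^{-1}|_Q+|\Sigma_j^{-1}|_Q\le E_j+C\sqrt{\epsilon p}.$$

So $|B_j-\Sigma|_{B_j^{-1}}\le C\sqrt{\epsilon p}$.

*Selection and sparsification.* For every index $j$, the criterion of Step 3 differs from $|B_j-\Sigma|_{B_j^{-1}}$ by at most $\nu_j$. By (16), the selected matrix $B$ satisfies $\mathcal L(B,\Sigma)\le C\epsilon$.

Theorem 2 gives $0\preceq B^{-1}-\widehat\Sigma^{-1}\preceq Ck^{-1/2}B^{-1}$. Therefore

$$|B^{-1}-\widehat\Sigma^{-1}|_\Sigma\le Ck^{-1/2}|B^{-1}|_\Sigma\le C\sqrt{p/k},$$

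and the triangle inequality gives the bound on the loss. The matrix $\widehat\Sigma$ uses at most $dp$ atoms, so it is SDD and has at most $p+2dp\le kp$ nonzero entries.

*Cost.* The batch covariances cost $O(np^2)$, and Step 1 costs $O(p^3)$. Each of the $2J$ rounds needs $O(p^3)$ operations for matrix products and inverses, and $O(p/\epsilon)$ Frank–Wolfe steps. Each such step rescales $KAK$, adds a rank-one term, and scans the atoms, at cost $O(p^2)$. □

**Proof of Theorem 7.** One packing gives both terms. The sample-size term is a standard Fano argument, as in Rigollet & Tsybakov (2012).

For an integer $b$, let $q=\lfloor p/(2b)\rfloor$ and $M=b^2q$. Take $b$ left sets and $b$ right sets of $q$ coordinates each. Join every left set to every right set by a perfect matching. There are $(q!)^{b^2}\ge(q/e)^M$ such graphs, and at most $2^Mq^{M/2}$ of them share more than $M/2$ edges with a given one. Provided $q\ge p^{\gamma/2}$, greedy selection gives a family $\mathcal P$ whose members pairwise share at most $M/2$ edges, with

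$$\log|\mathcal P|\ge M\log\frac{\sqrt q}{2e}\ge c_\gamma\,bp\log p .$$

To the adjacency matrix $G$ of each member associate $\Sigma=I+G/(2b)$. This matrix is SDD with spectrum in $[\frac12,\frac32]$. Distinct members satisfy $\|\Sigma-\Sigma'\|_F^2\ge q/2$, so their inverses are at Frobenius distance at least $0.3\sqrt q$.

Call $B$ *accurate* for $\Sigma$ if $\mathcal L(B,\Sigma)<q/(400p)$. In that case $\|B^{-1}-\Sigma^{-1}\|_F<0.1\sqrt q$, so $B$ is accurate for at most one member. The cutoff $q/(400p)$ has order $1/b$.

*Sample size.* The divergence of $n$ rows from $\mathcal N(0,I)^{\otimes n}$ is at most $nq/4\le np/(8b)$. Take $b=\lceil C_\gamma\sqrt{n/\log p}\,\rceil$. By Fano's inequality, any estimator is inaccurate with probability at least $\frac12$ for some member.

*Sparsity.* We use Warren's bound, in the form given by Goldberg & Jerrum (1995). It states that $s\ge m$ real polynomials of degree at most $d$ in $m$ variables take at most $(8eds/m)^m$ sign patterns in $\{-,0,+\}^s$.

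Fix a support of size $m=kp$, of which there are at most $p^{2m}$. As polynomials in the $m$ free entries of $B$, consider $\det B$ and

$$\operatorname{adj}(B)_{ij}-\frac{h}{p^2}\det B,\qquad 1\le i,j\le p,\quad h\in\mathbb Z,\quad|h|\le p^3 .$$

If $B$ is accurate, the entries of $B^{-1}$ lie in $[-p,p]$, so these signs determine $B^{-1}$ to within Frobenius distance $1/p$. Each pair of a support and a sign pattern thus serves at most one member of $\mathcal P$. There are at most $p^{Ckp}$ such pairs. For $b=\lceil C_\gamma k\rceil$, some member has no accurate $B$ at all.

Both choices of $b$ satisfy $q\ge p^{\gamma/2}$ for large $p$. Using the smaller of the two proves the theorem. □

**Proof of Lemma 8.** Put $\theta=\Sigma^{1/2}\beta^*$, $\zeta=\Sigma^{-1/2}\boldsymbol b$ and $K=\Sigma^{1/2}B^{-1}\Sigma^{1/2}$. Gaussian fourth moments give

$$\mathbb E\,\theta\zeta^T=\frac{r^2}pI,\qquad\mathbb E\,\zeta\zeta^T=\frac{r^2+v}pI .$$

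With $\mu=r^2/(r^2+v)$, the whitened error of $\widehat\beta_B$ is $(\mu\zeta-\theta)+\mu(K-I)\zeta$. The first term is uncorrelated with $\zeta$. Adding the two second moments gives the identity.

For the second claim, let $Z=\mathbb X\Sigma^{-1/2}/\sqrt N$, $y=Y/\sqrt N$ and $G_K=(ZKZ^T+\lambda I)^{-1}$. Then $\Sigma^{1/2}\widetilde\beta_B=KZ^TG_Ky$, and the resolvent identity gives

$$\Sigma^{1/2}(\widetilde\beta_B-\widetilde\beta_\Sigma)=(I-Z^TG_IZ)(K-I)Z^TG_K\,y .$$

The first factor has norm at most one, $\|G_K\|\le1/\lambda$, and $\operatorname{Cov}(y\mid Z)=r^2(ZZ^T+\lambda I)/p$. Since $\widetilde\beta_\Sigma$ is the posterior mean,

$$R(\widetilde\beta_B)-R(\widetilde\beta_\Sigma)=\mathbb E\|\widetilde\beta_B-\widetilde\beta_\Sigma\|_\Sigma^2\le\frac{r^2}{\lambda^2}\,\mathbb E\big[\|Z\|^2(\|Z\|^2+\lambda)\big]\,\mathcal L(B,\Sigma).$$

The coefficient is bounded when $p\asymp N$. □

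## 7. Conclusion

Diagonal dominance entered covariance-thresholded regression as a requirement of the solver. We have shown that it is also enough for the statistics. An SDD covariance can be learned in average relative error from order $\log p$ observations, at the same minimax rate as in the well-conditioned case. The price of keeping $kp$ entries is of order $1/k$.

The result has limits. We count real arithmetic operations and do not analyze rounding. The constants are large, and building the system takes at least cubic time in $p$, although each later solve is near-linear.

Two extensions seem natural. One is to matrices that become SDD after an unknown diagonal rescaling, where Step 1 would have to learn weights as well as signs. The other is to obtain the faster rate $\log p/n$ in polynomial time, still without a condition number, when $\Sigma$ has a bounded number of nonzero entries per row.
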